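# An Optimal Quasi-Newton Method for Gradients of Fixed Relative Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradients obtained from iterative state and adjoint solvers are often certified only up to a fixed fraction $\beta$ of their norm. Such errors can dominate the gradient differences on which quasi-Newton updates depend. We propose a secant method that tolerates every $\beta<1$, uses no function values, and requires $O(m^2)$ operations per evaluation in dimension $m$. Near a nondegenerate solution it converges with factor $\beta$ per evaluation, whatever the condition number $\kappa$. Newton's method guarantees the same factor when given the exact Hessian. On ill-conditioned quadratics, the method reduces the gradient by a factor $\epsilon$ in $(1+o(1))(m\log\kappa+\log(1/\epsilon))/\log(1/\beta)$ evaluations. We prove that this is optimal among deterministic methods, including the leading constant. For nonconvex objectives with Lipschitz Hessian and $\beta\le1/64$, a regularized version finds an $\epsilon$-stationary point from any starting point in $O(m\epsilon^{-3/2}\log(m/\epsilon))$ evaluations.

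## 1 Introduction

In differential equation-constrained optimization (DECO), every correct digit of a gradient costs further iterations of a state solver and an adjoint solver. It is therefore attractive to ask for only a few digits, by keeping the solver tolerances proportional to the gradient norm [1, 2]. Macedo and Bueno [1] enforce this requirement with a test-and-tighten procedure and prove convergence of a general descent method under the resulting error bound. In their experiments, BFGS directions reduce the running time of inexact gradient descent by roughly 80% to 88%. Their analysis, however, assumes that the Hessian approximations have uniformly bounded spectra, and it predicts no gain from using them. This raises the question of how much curvature information can be extracted from gradients whose relative accuracy never improves.

For first-order directions, the effect of a relative error $\beta$ is well understood. Gradient and trust-region methods remain convergent [3, 4], and sharp worst-case estimates are available [5]. Vasin and Gasnikov [6] recently showed that a fixed relative error worsens the best dimension-independent convergence factor, even on quadratics. A survey of such error models is given in [7]. The convergence factors in this line of work tend to one as the condition number $\kappa$ grows.

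Newton-type methods avoid this dependence. Given the exact Jacobian, an inexact Newton method converges locally with a factor determined by its forcing term [8]. Given exact gradients, secant methods converge superlinearly [9] and can solve linear systems in $O(m)$ steps [10], and the local superlinear phase of BFGS starts within $O(m\log\kappa)$ iterations [11]. When only inexact gradients are available, neither theory applies. Indeed, a step along the true Newton direction may change the gradient by less than the evaluation error, and an error of relative size $\beta$ can conceal every direction of low curvature once $\beta\kappa>1$.

We show that the rate of the inexact Newton method can nevertheless be recovered, and we determine the cost of recovering it. Our method fits an affine model to all previous gradients by weighted least squares, with weights dictated by the tolerances. For every $\beta<1$ it has local convergence factor $\beta$ (Theorem 4.2). This factor is optimal up to a term exponentially small in $m$ (Theorem 5.1). On ill-conditioned quadratics, the least possible number of evaluations is asymptotic to

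$$
\frac{m\log\kappa+\log(1/\epsilon)}{\log(1/\beta)},
$$

and the method attains it (Theorem 5.2). Thus, after an initial expense of about $m\log\kappa$ digits, each digit computed in a gradient yields one digit of the solution. Finally, the exponent $3/2$ of cubic regularization [12] can be reached on nonconvex problems with a fixed relative error (Theorem 4.3). The finite-difference method of [13] attains this exponent with exact gradients.

The closest convergence results we know are the analyses of BFGS with noisy gradients in [14, 15]. They treat bounded absolute errors, use function values, and obtain linear convergence to a neighborhood of the solution at a rate depending on $\kappa$. Several ingredients of our approach are also classical. Recursive estimation and weighted least squares were used to build secant models in [16, 17]. The identity in Lemma 4.1(d) is standard in set-membership estimation [18]. Measuring progress by a determinant comes from space dilation methods [19] and was applied to preconditioning in [20]. What is new here is the choice of weights, the resulting guarantees under relative errors, and the matching lower bounds.

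Section 2 describes the error model, and Section 3 shows that damped BFGS can fail in it. Section 4 presents the method and its convergence theory. Section 5 proves the lower bounds, and Section 6 discusses limitations.

## 2 DECO Framework and Error Model

In the reduced-space formulation, a state equation $R(z,y)=0$ determines the state $y$ from the controls $z\in\mathbb R^m$. Eliminating $y$ gives an objective $F(z)$, whose gradient is computed from the state and adjoint solutions. The procedure of [1] tightens both solves until their residuals are small multiples of the computed gradient norm. For sufficiently small multiples, it returns a vector $g$ such that

$$
\|g-G(z)\|\le\beta\|g\|,\qquad 0<\beta<1, \tag{1}
$$

where $G=\nabla F$. We call this an *evaluation with tolerance* $\beta$. Nothing else is assumed about the errors, which may be chosen adversarially. Vector norms are Euclidean, and $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms of matrices.

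Condition (1) implies

$$
(1-\beta)\|g\|\le\|G(z)\|\le(1+\beta)\|g\|. \tag{2}
$$

Moreover, expanding squares gives

$$
\|(1-\beta^2)g-G\|^2-\beta^2\|G\|^2=(1-\beta^2)\big(\|g-G\|^2-\beta^2\|g\|^2\big).
$$

Hence (1) is equivalent to the other customary error condition,

$$
\|\tilde g-G(z)\|\le\beta\|G(z)\|,\qquad \tilde g=(1-\beta^2)g. \tag{3}
$$

If $G$ is affine with a known nonsingular matrix $A$, then (3) says that the Newton step $-A^{-1}\tilde g$ multiplies $\|G\|$ by at most $\beta$. Our aim is to match this factor without knowing $A$. Theorems 4.1 and 4.2 do not use symmetry, so they apply to general systems $G(z)=0$ with $G:\mathbb R^m\to\mathbb R^m$.

## 3 Case Study: Stagnation of Damped BFGS

Let $F(z)=z^2/2$ on $\mathbb R$, and fix any $\beta\in(0,1)$ and any step size $0<t\le\beta/20$. BFGS with Powell's damping takes the form

$$
z_{k+1}=z_k-\frac{t g_k}{H_k},\qquad H_{k+1}=\max\Big\{\frac{g_{k+1}-g_k}{z_{k+1}-z_k},\frac{H_k}{5}\Big\}.
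$$

Start from $z_0=1$ with the exact Hessian $H_0=1$. Let $g_k=1$ for even $k$ and $g_k=1-\beta/2$ for odd $k$. Even iterations multiply $H_k$ by $\beta/(2t)\ge10$, and odd iterations divide it by $5$. The total displacement is therefore at most $2.2t<\beta/2$.

All iterates thus lie in $[1-\beta/2,1]$, and $|g_k-z_k|\le\beta/2\le\beta g_k$. Every evaluation satisfies (1), but the method converges to a nonstationary point. In particular, the spectral assumption of [1] does not follow from the error condition.

## 4 Convergence Theory

We first record some identities for weighted least squares. We then state the method and analyze it for affine, locally regular, and nonconvex problems.

### 4.1 Mathematical Preliminaries

Let $c\in\mathbb R^m$, let $\Omega>0$, and let $S$ be a symmetric positive definite $m\times m$ matrix. For an affine map $\varphi$ from $\mathbb R^m$ to a Euclidean space, with linear part $\Phi$, define

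$$
|\varphi|^2=\Omega\|\varphi(c)\|^2+\operatorname{tr}(\Phi S\Phi^\top). \tag{4}
$$

Given a point $z=c+s$ and a number $\rho\in(0,1)$, set

$$
\lambda=\frac1\Omega+s^\top S^{-1}s,\qquad \omega=\frac{\rho^{-2}-1}{\lambda},\qquad \theta=\frac{\omega}{\Omega+\omega}, \tag{5}
$$

$$
c^+=c+\theta s,\qquad \Omega^+=\Omega+\omega,\qquad S^+=S+\theta\Omega ss^\top. \tag{6}
$$

We write $|\cdot|_+$ for the norm (4) of the new triple. Given also a model $\widehat G(x)=b+J(x-c)$ and a vector $g$, put $p=\widehat G(z)$. Define the new model $\widehat G^+(x)=b^++J^+(x-c^+)$ by

$$
b^+=b+\theta(g-b),\qquad J^+=J+\frac{1-\rho^2}{\lambda}(g-p)s^\top S^{-1}. \tag{7}
$$

**Lemma 4.1.** *For every affine map $\varphi$ and every affine map $a:\mathbb R^m\to\mathbb R^m$,*

(a) $\|\varphi(z)\|^2\le\lambda|\varphi|^2$;

(b) $|\varphi|_+^2=|\varphi|^2+\omega\|\varphi(z)\|^2$;

(c) $\Omega^+\det S^+=\rho^{-2}\,\Omega\det S$;

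(d) $|\widehat G^+-a|_+^2=|\widehat G-a|^2+\omega\big(\|g-a(z)\|^2-\rho^2\|g-p\|^2\big)$.

*Proof.* Let $K(x)=\Omega^{-1}+s^\top S^{-1}(x-c)$, so that $K(z)=\lambda$. For every vector $v$, the inner product associated with (4) satisfies

$$
\langle\varphi,Kv\rangle=v^\top\varphi(z),\qquad |Kv|^2=\lambda\|v\|^2. \tag{8}
$$

The Cauchy–Schwarz inequality gives (a). Part (b) follows from

$$
\Omega\|\varphi(c)\|^2+\omega\|\varphi(c)+\Phi s\|^2=(\Omega+\omega)\|\varphi(c)+\theta\Phi s\|^2+\theta\Omega\|\Phi s\|^2.
$$

The determinant formula for a rank-one update gives $\Omega^+\det S^+=(1+\omega\lambda)\Omega\det S$, which is (c).

For (d), put $d=g-p$ and $e=g-a(z)$. We claim that

$$
\widehat G^+=\widehat G+\frac{1-\rho^2}{\lambda}Kd.
$$

The linear parts agree by (7). The values at $c^+$ agree because $K(c^+)=\theta\lambda/(1-\rho^2)$. Consequently $(\widehat G-a)(z)=e-d$ and $(\widehat G^+-a)(z)=e-\rho^2d$. Since $(1-\rho^2)/\lambda=\omega\rho^2$, part (b) and (8) yield

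$$
|\widehat G^+-a|_+^2-|\widehat G-a|^2
=\omega\big[2\rho^2d^\top(e-d)+\rho^2(1-\rho^2)\|d\|^2+\|e-\rho^2d\|^2\big].
$$

The bracket equals $\|e\|^2-\rho^2\|d\|^2$. ∎

**Remark 4.1.** Suppose that $z$ is a zero of the model and that $g$ evaluates $a(z)$ with tolerance $\rho$. By (d), the model error does not increase, although it is now measured in a stronger norm. By (c), the strengthening has a prescribed size. This observation motivates the weight $\omega$ in (5).

### 4.2 Inexact Least-Squares Secant Method

The method moves toward the zero of the current model and shortens the step when it is too long in the metric $S^{-1}$.

> **Algorithm 1: Inexact Least-Squares Secant Method**
>
> **Data:** A point $z_0$ with evaluation $g_0\ne0$, a scale $L>0$, and parameters $\rho_k\in(0,1)$.
>
> **Step 1.** Set $c_0=z_0$, $\Omega_0=\|g_0\|^{-2}$, $S_0=L^{-2}I$, $b_0=g_0$, $J_0=LI$, and $k=0$.
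>
> **Step 2.** If $J_k$ is nonsingular, set $s_k=-t_kJ_k^{-1}b_k$, with the largest $t_k\in[0,1]$ for which $s_k^\top S_k^{-1}s_k\le\|b_k\|^2$. Otherwise, choose $s_k\in\ker J_k$ with $s_k^\top S_k^{-1}s_k=\|b_k\|^2$.
>
> **Step 3.** Set $z_{k+1}=c_k+s_k$ and obtain an evaluation $g_{k+1}$ at this point.
>
> **Step 4.** Update $(c_k,\Omega_k,S_k,b_k,J_k)$ by (5)–(7), with $s=s_k$, $g=g_{k+1}$, and $\rho=\rho_{k+1}$.
>
> **Step 5.** Increase $k$ by one and return to Step 2.

Both matrices change by rank-one terms, so an iteration costs $O(m^2)$ operations when their factorizations are updated.

Let $\widehat G_k$ and $|\cdot|_k$ be the model and the norm at iteration $k$. Let $\lambda_k$ and $\omega_{k+1}$ be the numbers (5) computed during that iteration. Step 2 guarantees

$$
\|\widehat G_k(z_{k+1})\|^2\le\lambda_k\le\Omega_k^{-1}+\|b_k\|^2. \tag{9}
$$

Indeed, either the model vanishes at $z_{k+1}$, or its norm there is at most $\|b_k\|$ and $s_k^\top S_k^{-1}s_k=\|b_k\|^2$.

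### 4.3 Convergence Analysis

The estimates below involve the quantity

$$
T_k=2(m+k+1)\Big(\sum_{j=0}^k\rho_j^{-2}\Big)^{1/2}.
$$

If all $\rho_j\ge\beta$, then $T_k\le2(m+k+1)^{3/2}/\beta$. The next lemma shows that any affine map consistent with the evaluations has norm at most $T_k$, whereas $\Omega_k\det S_k$ grows like $\prod_j\rho_j^{-2}$.

**Lemma 4.2.** *Let $a$ be affine, with linear part $A$ satisfying $\|A\|\le L$. Suppose that*

$$
\|g_j-a(z_j)\|\le\rho_j\|g_j\|,\qquad j=0,\dots,k. \tag{10}
$$

*Then*

(a) $|a|_k^2=|a|_0^2+\sum_{j=1}^k\omega_j\|a(z_j)\|^2\le T_k^2$;

(b) $\|a(z_{k+1})\|\le2T_k^2\,\Omega_k^{-1/2}$.

*Proof.* Put $E_j=|\widehat G_j-a|_j$. Step 1 gives

$$
E_0^2\le1+\|A/L-I\|_F^2\le1+4m,\qquad |a|_0^2\le4+m.
$$

By Lemma 4.1(a) and (9),

$$
\|a(z_{j+1})\|\le(1+E_j)\sqrt{\lambda_j}. \tag{11}
$$

Fix $j<k$, and abbreviate $g=g_{j+1}$, $\rho=\rho_{j+1}$, and $p=\widehat G_j(z_{j+1})$. Lemma 4.1(d) and (10) imply

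$$
E_{j+1}^2-E_j^2\le\frac{1-\rho^2}{\lambda_j}\big(\|g\|^2-\|g-p\|^2\big)\le\frac{2(1-\rho^2)}{\lambda_j}\|g\|\|p\|.
$$

Here $\|p\|\le\sqrt{\lambda_j}$ by (9), and $(1-\rho)\|g\|\le(1+E_j)\sqrt{\lambda_j}$ by (10) and (11). It follows that

$$
E_{j+1}^2\le E_j^2+4(1+E_j)=(E_j+2)^2.
$$

Since $E_0\le2m+1$, we obtain $1+E_j\le2(m+j+1)$ for $j\le k$. By (11),

$$
\omega_{j+1}\|a(z_{j+1})\|^2\le\rho_{j+1}^{-2}(1+E_j)^2.
$$

Summing and using Lemma 4.1(b) proves (a).

For (b), observe that (9) gives

$$
\sqrt{\Omega_k\lambda_k}\le1+\sqrt{\Omega_k}\|b_k\|\le1+|\widehat G_k|_k\le1+E_k+T_k\le2T_k.
$$

Substituting this in (11) completes the proof. ∎

#### 4.3.1 Convergence for Affine Maps

**Theorem 4.1.** *Under the hypotheses of Lemma 4.2, suppose that $A$ is nonsingular, and let $\kappa=L\|A^{-1}\|$. Then*

$$
\|a(z_{k+1})\|\le B_k\|g_0\|,\qquad B_k=2T_k^2\min\big\{1,\ (\kappa T_k)^m\rho_1\cdots\rho_k\big\}. \tag{12}
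$$

*In particular, if $G=a$ is evaluated with tolerance $\beta$ and all $\rho_j=\beta$, then*

$$
\|G(z_{k+1})\|\le2\Big(\frac{2(m+k+1)^{3/2}}{\beta}\Big)^{m+2}\kappa^m\beta^k\,\|g_0\|. \tag{13}
$$

*Proof.* Lemma 4.2(a) gives $\operatorname{tr}(AS_kA^\top)\le T_k^2$. Hence $\det S_k\le(\|A^{-1}\|T_k)^{2m}$. By Lemma 4.1(c),

$$
\frac{\Omega_0}{\Omega_k}=(\rho_1\cdots\rho_k)^2\frac{\det S_k}{\det S_0}\le(\rho_1\cdots\rho_k)^2(\kappa T_k)^{2m}.
$$

We also have $\Omega_k\ge\Omega_0=\|g_0\|^{-2}$. The result follows from Lemma 4.2(b). ∎

#### 4.3.2 Convergence near a Nondegenerate Solution

Close to a nondegenerate zero, nonlinearity acts as a small additional relative error.

**Assumption 4.1.** There are a point $z^*$, a nonsingular matrix $A$ with $\|A\|\le L$, and a constant $\chi\ge0$ such that $a(z)=A(z-z^*)$ satisfies

$$
\|G(z)-a(z)\|\le\chi\|a(z)\|^2\quad\text{whenever}\quad\chi\|a(z)\|\le1.
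$$

By Taylor's theorem, this holds with $A=G'(z^*)$ and large enough $L$ and $\chi$ if $G(z^*)=0$, the matrix $G'(z^*)$ is nonsingular, and $G'$ is Lipschitz near $z^*$.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds and that $g_k$ has tolerance $\beta_k<\rho_k$. With $B_k$ as in (12) and $B_{-1}=1$, let*

$$
\Gamma=\frac{8}{1-\beta_0}\sup_{k\ge0}\frac{B_{k-1}}{\rho_k-\beta_k}.
$$

*If $\Gamma<\infty$ and $\chi\|a(z_0)\|\le1/\Gamma$, then $\|a(z_{k+1})\|\le B_k\|g_0\|$ and $\|G(z_{k+1})\|\le2B_k\|g_0\|$ for all $k$. In particular, the following statements hold for such starting points.*

(a) *If $\beta_k=\beta\in(0,1)$ and $\rho_k=\beta+\beta(1-\beta)/(k+2)^2$, then $\Gamma\le C_\beta(m\log(2m\kappa))^5$, where $C_\beta$ depends only on $\beta$, and*

$$
\limsup_{k\to\infty}\|z_k-z^*\|^{1/k}\le\beta.
$$

(b) *If $\beta_k\to0$, however slowly, and $\rho_k=\beta_k+(1-\beta_k)/(k+2)$, then $\Gamma<\infty$ and $\|z_k-z^*\|^{1/k}\to0$.*

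*Proof.* Put $\delta_j=\rho_j-\beta_j$. We prove by induction that

$$
\chi\|a(z_j)\|\le\delta_j/4. \tag{14}
$$

Whenever (14) holds, $\|G(z_j)-a(z_j)\|\le\delta_j\|a(z_j)\|/4$. Therefore $\|G(z_j)\|\le2\|a(z_j)\|$ and, by (2), $\|a(z_j)\|\le\frac83\|g_j\|$. Consequently

$$
\|g_j-a(z_j)\|\le\big(\beta_j+\tfrac23\delta_j\big)\|g_j\|\le\rho_j\|g_j\|,
$$

which is (10).

Inequality (14) holds for $j=0$ because $\Gamma\ge8/\delta_0$. In particular, $\|g_0\|\le2\|a(z_0)\|/(1-\beta_0)$. If (14) holds up to $k$, Theorem 4.1 gives

$$
\chi\|a(z_{k+1})\|\le\chi B_k\|g_0\|\le\frac{2B_k}{(1-\beta_0)\Gamma}\le\frac{\delta_{k+1}}4.
$$

This completes the induction and proves both bounds.

In case (a), $\rho_1\cdots\rho_k\le\beta^k\exp(\sum_{j\ge3}j^{-2})\le2\beta^k$, so $\limsup B_k^{1/k}\le\beta$. Also, $B_k/\delta_{k+1}\le1$ once $k\ge k_0=C'_\beta m\log(2m\kappa)$, for a suitable $C'_\beta$. For smaller $k$, the estimate $B_k\le2T_k^2$ bounds this ratio by a $\beta$-dependent multiple of $(m+k_0)^5$.

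In case (b), $T_k$ and $1/\delta_k$ grow at most polynomially, while $\rho_k\to0$. Thus $B_k^{1/k}\to0$ and $\Gamma<\infty$. ∎

**Remark 4.2.** The initial matrix $J_0$ need not approximate $A$, and the algorithm uses neither $\kappa$ nor $\chi$. If $F$ is also strongly convex and $L$-smooth, each step $-(1-\beta)g/L$ decreases $F$ by at least $(1-\beta)^2\|g\|^2/(2L)$. Such steps reach the neighborhood in Theorem 4.2 at a cost independent of the final accuracy.

#### 4.3.3 Global Convergence for Nonconvex Objectives

We now apply Algorithm 1 to Newton equations shifted by a multiple of the gradient norm, as in [21]. The shifted matrix may be indefinite or singular, which Lemma 4.2 permits.

**Theorem 4.3.** *Suppose that $\|\nabla^2F\|\le L$, that $\nabla^2F$ is Lipschitz with constant $M>0$, and that $\Delta=F(x_0)-\inf F<\infty$. There is a deterministic method which, given $L$, $M$, $\epsilon$, and gradient evaluations with tolerance $1/64$, finds $x$ with $\|\nabla F(x)\|\le\epsilon$ in at most*

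$$
1+Cm\log\Big(2m+\frac{L}{\sqrt{M\epsilon}}\Big)\Big(\frac{\sqrt M\,\Delta}{\epsilon^{3/2}}+\frac{\|\nabla F(x_0)\|}{\epsilon}\Big)
$$

*evaluations, where $C$ is an absolute constant.*

*Proof.* Put $r=\sqrt{\epsilon/(2000M)}$. An outer iteration starts at a point $x$ with evaluation $g$ and $\gamma=\|g\|$. If $\gamma\le\epsilon/2$, we return $x$. Otherwise, define

$$
f(u)=\frac{F(x+ru)-F(x)}{\gamma r},\qquad v=\nabla f(0),\qquad \bar g=g/\gamma.
$$

Then $\|\bar g\|=1$ and $\|\bar g-v\|\le1/64$. The Hessian of $f$ is Lipschitz with constant $Mr^2/\gamma\le10^{-3}$. For $\|u\|\le30$, its quadratic Taylor polynomial $f_2$ at zero therefore satisfies

$$
\|\nabla f(u)-\nabla f_2(u)\|\le\frac{\|u\|}{64},\qquad |f(u)-f_2(u)|\le\frac{\|u\|^2}{200}. \tag{15}
$$

Let $a(u)=\nabla f_2(u)+u$. Its linear part has norm at most $L'=1+L/\sqrt{M\epsilon}$. For $\|u\|\le30$, an evaluation $g'$ at $x+ru$ yields a vector $h=g'/\gamma+u$ with

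$$
\|h-a(u)\|\le\frac{\|h\|+2\|u\|}{64}. \tag{16}
$$

Call this evaluation *successful* if $\|h\|\le(1+\|u\|)/10$.

*The inner iteration.* Run Algorithm 1 from $u_0=0$, with initial evaluation $\bar g$, scale $L'$, and $\rho_j=1/2$. Stop at the first successful evaluation. Until then, answer each requested point $u$ as follows.

- If $\|u\|\le30$, supply $h$. Since $\|u\|<10\|h\|$, its error is at most $21\|h\|/64$.
- If $u=\vartheta u'$ with $\|u'\|=30$ and $\vartheta>1$, compute the vector $h'$ at $u'$ and supply $\vartheta h'-(\vartheta-1)\bar g$. Since $\|h'\|>3.1$, the supplied vector has norm at least $\frac23\vartheta\|h'\|$. Its distance from $a(u)=\vartheta a(u')-(\vartheta-1)v$ is at most $\vartheta(21\|h'\|+1)/64\le\frac13\vartheta\|h'\|$.

In both cases (10) holds, and the supplied vector has norm at least $(1+\|u\|)/15$. Hence $\|a(u)\|\ge(1+\|u\|)/30$.

Suppose that $k$ requests have been answered, and consider the affine map $\varphi(u)=(u,1)$. Lemmas 4.1(b) and 4.2(a) give

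$$
\Omega_k+\operatorname{tr}S_k\le|\varphi|_k^2\le1+m+900T_k^2\le(31T_k)^2.
$$

By Lemma 4.1(c),

$$
4^k(L')^{-2m}=\Omega_k\det S_k\le(31T_k)^{2(m+1)}.
$$

Since $T_k\le4(m+k+1)^{3/2}$, a successful evaluation occurs within $O(m\log(2mL'))$ steps.

*The outer iteration.* Let $u$ be the point of the successful evaluation, and put $t=\|u\|\le30$. Move to $x^+=x+ru$ if $\bar g^\top u\le0.1$, and to $x^+=x-ru$ otherwise. We estimate the change in

$$
\Psi(x)=F(x)+\frac r{10}\|\nabla F(x)\|.
$$

By (16), $\|a(u)\|\le0.11+0.14t$. Writing $w=\frac12u^\top a(u)-\frac12t^2$, we have

$$
\begin{aligned}
f_2(u)&=\tfrac12v^\top u+w, & \nabla f_2(u)&=a(u)-u,\\
f_2(-u)&=-\tfrac32v^\top u+w, & \nabla f_2(-u)&=2v-a(u)+u.
\end{aligned}
$$

Note that $w+t^2/200\le0.055t-0.4t^2$ and $0.98\le\|v\|\le1.02$. Using (15), we find that $(\Psi(x^+)-\Psi(x))/(\gamma r)$ is bounded in the two cases by

$$
\begin{aligned}
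&(0.05+0.01t)+(0.055t-0.4t^2)+0.1(0.11+1.16t-0.98),\\
&(-0.15+0.025t)+(0.055t-0.4t^2)+0.1(0.11+1.16t+1.02),
\end{aligned}
$$

respectively. Each expression is at most $-0.037+0.2t-0.4t^2\le-0.012$.

Every outer iteration thus decreases $\Psi$ by at least $\epsilon r/200$. Since $\Psi\ge\inf F$, there are at most $200\Delta/(\epsilon r)+20\|\nabla F(x_0)\|/\epsilon$ such iterations. Multiplying by the inner cost proves the theorem. ∎

## 5 Lower Complexity Bounds

We now show that the factors $\beta^k$ and $\kappa^m$ in (13) are both unavoidable. A *deterministic method* chooses each evaluation point as a Borel function of the previous answers. Following [22], we construct the objective while answering the method's requests.

### 5.1 Optimality of the Convergence Factor

**Theorem 5.1.** *Let $n=\lfloor m/2\rfloor$, and suppose that $q=\beta(1-2\beta^n)>0$. For every deterministic method, there are a point $z^*$ and evaluations of the gradient of $\frac12\|z-z^*\|^2$, with tolerance $\beta$, such that the evaluation points satisfy*

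$$
\liminf_{k\to\infty}\|z_k-z^*\|^{1/k}\ge q.
$$

*Proof.* On receiving $z_k$, put $d_k=z_k-\sum_{j<k}q^je_j$. Choose a unit vector $e_k$ orthogonal to $d_j$ for $k-n<j\le k$ and to $e_j$ for $k-n<j<k$. These are at most $2n-1<m$ constraints. Answer with $g_k=\tilde g_k/(1-\beta^2)$, where $\tilde g_k=d_k-q^ke_k$. Finally, set $z^*=\sum_{j\ge0}q^je_j$.

Let $\sigma=(\sum_{j<n}q^{2j})^{1/2}$. Any $n$ consecutive vectors $e_j$ are orthonormal. Splitting into blocks of length $n$ therefore gives

$$
\Big\|\sum_{j\ge i}q^je_j\Big\|\le\frac{\sigma q^i}{1-q^n}.
$$

Since $e_k,\dots,e_{k+n-1}$ are orthogonal to $d_k$, we obtain

$$
\|z_k-z^*\|\ge\sigma q^k\frac{1-2q^n}{1-q^n},\qquad
\|\tilde g_k-(z_k-z^*)\|\le\frac{\sigma q^{k+1}}{1-q^n}.
$$

The relative error is at most $q/(1-2q^n)\le\beta$, so (3) holds. The first inequality gives the conclusion. ∎

### 5.2 Optimality of the Number of Evaluations

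The next lemma provides a moderately conditioned system that remains unsolved until almost all directions have been examined.

**Lemma 5.1.** *Let $n\ge4$, and let $b\in\mathbb R^n$ be a unit vector. Suppose that orthonormal vectors $v_1,\dots,v_\ell$, with $\ell\le n-3$, are presented one at a time. Each product $Qv_i$ can be announced when $v_i$ is presented, consistently with a symmetric matrix $Q$ satisfying $n^{-2}I\preceq Q\preceq2nI$ and*

$$
\|Qx-b\|\ge\max\{n^{-1/2},\,n^{-3}\|x\|\},\qquad x\in\operatorname{span}\{v_1,\dots,v_\ell\}. \tag{17}
$$

*Proof.* Start with $D_1=I$. On receiving $v_i$, choose a unit vector $u_i$ orthogonal to $v_1,\dots,v_i$, to $D_ib$, and to $D_iD_i^\top v_i$. Set

$$
w_i=v_i+u_i,\qquad D_{i+1}=(I-w_iv_i^\top)D_i.
$$

After the last vector, complete the $v_i$ to an orthonormal basis and continue with $u_i=0$. Let $R$ have columns $w_i$, and put $Q=RR^\top$. Since $w_j\perp v_i$ for $j>i$, the product $Qv_i=\sum_{j\le i}(w_j^\top v_i)w_j$ is available at step $i$.

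For $i\le\ell$ and every vector $y$,

$$
\|(I-w_iv_i^\top)y\|^2=\|y\|^2-2(u_i^\top y)(v_i^\top y).
$$

The choice of $u_i$ thus preserves $\|D_ib\|=1$ and $\|D_i\|_F^2=n$ through index $\ell+1$. The later factors are orthogonal projections, so $\|D_i\|_F^2\le n$ throughout.

By induction, the range of $D_{i+1}$ is orthogonal to $v_1,\dots,v_i$. Hence $D_{n+1}=0$, and telescoping gives $I=\sum_iw_iv_i^\top D_i$. The rows of $R^{-1}$ are therefore $v_i^\top D_i$, so $\|R^{-1}\|_F\le n$. Together with $\|R\|_F^2\le2n$, this proves the spectral bounds.

For $j\le\ell$ we have $D_jw_j=w_j$ and $D_{j+1}w_j=0$. If $x$ lies in the span in (17), then $Qx$ is a combination of these $w_j$. Thus $\|D_{\ell+1}(Qx-b)\|=1$, which gives $\|Qx-b\|\ge n^{-1/2}$. Finally,

$$
\|x\|\le n^2(1+\|Qx-b\|)\le n^2(\sqrt n+1)\|Qx-b\|\le n^3\|Qx-b\|. \qquad ∎
$$

Fix $\beta\in(0,1)$, and consider all quadratics on $\mathbb R^m$ whose Hessian has spectrum in $[1/\kappa,1]$. Let $N(m,\kappa,\epsilon)$ be the least $N$ for which some deterministic method achieves $\|\nabla F(z)\|\le\epsilon\|\nabla F(0)\|$ at one of its first $N$ evaluation points, for every such quadratic and all answers satisfying (1).

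**Theorem 5.2.** *Let $m\to\infty$, with $\log\kappa/\log m\to\infty$, $\epsilon\le1/m$, and $\log\log(\kappa/\epsilon)=o(m)$. Then*

$$
N(m,\kappa,\epsilon)=(1+o(1))X,\qquad X=\frac{m\log\kappa+\log(1/\epsilon)}{\log(1/\beta)}.
$$

*Algorithm 1 with $L=1$ and $\rho_k=\beta$ attains this bound.*

*Proof.* Fix $\delta\in(0,1/2)$. For $k=\lceil(1+\delta)X\rceil$, we have $\kappa^m\beta^k\le\epsilon\beta^{\delta X}$. The remaining factors in (13), including $\|g_0\|/\|\nabla F(0)\|\le1/(1-\beta)$, have logarithm $O(m\log X)$. This is $o(X)$, because $X/(m\log m)\to\infty$. The upper bound follows.

For the lower bound, take a method that succeeds within $N=N(m,\kappa,\epsilon)\le2X$ evaluations. Fix $q\in(0,\beta)$ and $\xi\in(0,1/2]$ with $q'=q(1+\xi)/(1-\xi)<\beta$. All estimates below hold for sufficiently large $m$.

*The objective.* Put

$$
p=\lceil\delta m\rceil,\qquad n=m-p,\qquad \mu=16m^2/\kappa,\qquad \tau=m^2\mu.
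$$

For $x\in\mathbb R^n$ and $y\in\mathbb R^p$, let

$$
F(x,y)=\tfrac12\|y-Wx\|^2+\mu\big(\tfrac12x^\top Qx-b^\top x\big).
$$

Here $Q$ and $b$ come from Lemma 5.1, and $W$ has independent centered Gaussian entries of variance $m^{-4}$. By Markov's inequality, $\|W\|_F\le1/m$ with probability at least $3/4$. On this event, the map $(x,y)\mapsto(x,y-Wx)$ has singular values in $[1/2,2]$. The Hessian of $F$ then has spectrum in $[4/\kappa,4]$, so $F/4$ belongs to our class. We omit this scaling. Note that $\|\nabla F(0)\|=\mu$.

*The answers.* We maintain a matrix $\Sigma$, initially $m^{-4}I$, and a subspace $V$, initially $\{0\}$, on which $Q$ has been announced. On receiving $(x,y)$, put $\sigma=(x^\top\Sigma x)^{1/2}$. If

$$
\sigma\le\tau\|x\|\quad\text{and}\quad\operatorname{dist}(x,V)>m^{-5}\|x\|, \tag{18}
$$

we add $x$ to $V$ and announce $Q$ on the new direction using Lemma 5.1. As soon as $\ell=n-3$ such additions have occurred, we complete $Q$ and set $V=\mathbb R^n$. If this never happens, we complete $Q$ after the last answer.

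With $x_V$ denoting the projection of $x$ onto the current $V$, we answer

$$
g=\big(\mu(Qx_V-b),\ h\big),\qquad h=y-Wx+\nu,
$$

where $\nu$ is fresh centered Gaussian noise with covariance $q^2\sigma^2(1-q^2)^{-1}I$. If $x\ne0$, we then update

$$
\Sigma^{-1}\leftarrow\Sigma^{-1}+(q^{-2}-1)\frac{xx^\top}{\sigma^2}. \tag{19}
$$

This decreases $\Sigma$ in the positive semidefinite order and multiplies its determinant by $q^2$.

*Admissibility.* The evaluation point and the first block of $g$ are determined by the earlier vectors $h$. By Gaussian conditioning, the rows of $W$, given those vectors, are independent Gaussian vectors with common covariance $\Sigma$, since (19) is their posterior covariance update. Therefore $h$ is conditionally Gaussian with covariance $\bar\sigma^2I$, where $\bar\sigma^2=\sigma^2/(1-q^2)$.

A standard Gaussian vector in $\mathbb R^p$ has norm above $(1+\xi)\sqrt p$, or below $(1-\xi)\sqrt p$, with probability at most $e^{-p\xi^2/2}$ each [23, Lemma 1]. Adding a fixed vector cannot increase the second probability [24]. Since $\log N=o(m)$, a union bound shows that there is an outcome for which $\|W\|\le1/m$ and every answer satisfies

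$$
\|\nu\|\le(1+\xi)\sqrt p\,q\bar\sigma,\qquad \|h\|\ge(1-\xi)\sqrt p\,\bar\sigma.
$$

Fix this outcome. Then $\|\nu\|\le q'\|h\|$ and $\sigma\le\|h\|$, and so

$$
\begin{aligned}
\|g-\nabla F(x,y)\|&\le\|\nu\|+\|W\|\|h-\nu\|+\mu\|Q(x-x_V)\|\\
&\le(q'+2/m)\|g\|+\mu\|Q(x-x_V)\|.
\end{aligned}
$$

The last term vanishes if $x\in V$. Otherwise, one of the conditions in (18) has failed.

- If $\sigma>\tau\|x\|$, the term is at most $2n\mu\sigma/\tau\le2\|g\|/m$.
- If $\|x-x_V\|\le m^{-5}\|x\|$, it is at most $4m^{-4}\mu\|x_V\|$. By (17), this is at most $4\|g\|/m$.

Every answer thus has tolerance $q'+6/m\le\beta$.

*Counting the evaluations.* At a point where the method succeeds, (2) gives $\|g\|\le\epsilon\mu/(1-\beta)$. Hence $\|Qx_V-b\|<n^{-1/2}$. By (17), all $\ell$ additions have already occurred, and $x_V=x$. It follows that $\|x\|\ge1/(4n)$ and

$$
\sigma\le\|h\|\le\frac{\epsilon\mu}{1-\beta}\le\epsilon\tau\|x\|.
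$$

Let $x_*=x/\|x\|$, and let $x_1,\dots,x_\ell$ be the normalized vectors added to $V$. Put $P=m^2\Sigma^{1/2}$, using the final $\Sigma$. Then

$$
0\prec P\preceq I,\qquad \det P\ge q^N,\qquad \|Px_i\|\le m^2\tau,\qquad \|Px_*\|\le\epsilon m^2\tau.
$$

By (18), the vectors $x_i$ span a parallelepiped of $\ell$-dimensional volume at least $m^{-5\ell}$. Write $x_*=\sum_i\alpha_ix_i+x_\perp$, with $x_\perp$ orthogonal to their span. Replacing $x_i$ by $x_*$ multiplies the volume by at least $\max\{|\alpha_i|,\|x_\perp\|\}$. For some $i$ this factor is at least $1/(\ell+1)$, so the new volume is at least $m^{-6\ell}$.

Since $P\preceq I$, applying $P$ multiplies $\ell$-dimensional volumes by at least $\det P$. Hadamard's inequality now yields

$$
q^Nm^{-6\ell}\le\epsilon(m^2\tau)^\ell.
$$

Equivalently,

$$
N\log\frac1q\ge(m-p-3)\log\frac{\kappa}{16m^{12}}+\log\frac1\epsilon.
$$

Therefore $\liminf N/X\ge(1-\delta)\log(1/\beta)/\log(1/q)$. Letting $\delta\to0$ and $q\to\beta$ completes the proof. ∎

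## 6 Final Remarks and Future Research

Gradients of any fixed relative accuracy $\beta<1$ contain enough curvature information to remove the condition number from the local convergence factor. On ill-conditioned quadratics, acquiring this information costs asymptotically $m\log\kappa/\log(1/\beta)$ evaluations, and a rank-one update achieves that cost. The results apply to any solver that certifies (1), including the adjoint procedure of [1].

Several questions remain. The convergence is R-linear, so individual iterations may increase the residual. The method needs an upper bound on the tolerance and stores dense matrices, which makes it best suited to a moderate number of controls with expensive simulations. The nonconvex bound requires $\beta\le1/64$, and the lower bounds concern deterministic methods. Finally, the analysis assumes exact arithmetic in the model update, and we have not carried out numerical experiments. An adaptive choice of $\rho_k$ and a computational comparison with damped BFGS are natural next steps.
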